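# How Many Trees Can Be Permuted? Test Set Size and the Validity of Hypothesis Tests with Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman, Peng and Mentch test the significance of a feature by exchanging trees between two random forests. Their procedure needs no additional trees when the test set grows. We show that its validity nevertheless depends on the size of the test set. Suppose each forest has $B$ trees, each grown on $k$ of $n$ observations, and that there are $N_t$ test points. We prove that the test has the nominal asymptotic level whenever $Bk\min(N_t,\sqrt n)=o(n)$. The guarantee covers every base learner and every piecewise polynomial loss of bounded complexity, with no moment, smoothness or convergence conditions. For the misclassification rate the condition is also necessary, and for growing test sets the worst-case type I error rises to $1/2$ above this threshold. For squared error, the exact condition is $Bk=o(n)$ when the test set is fixed and $Bk=o(\sqrt n)$ when a fixed fraction of the data is held out.

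## 1 Introduction

Refitting a random forest hundreds of times to calibrate a test is expensive, whereas shuffling the trees of two fitted forests is nearly free. Coleman, Peng and Mentch (2022), henceforth CPM, built a test of feature significance on this observation. One forest is grown on the original data and another on data in which the features of interest have been randomized. The difference in test error is then compared with its distribution over random reallocations of the trees. No covariance matrix has to be estimated, so the test can be run with thousands of test points.

The trees are not exchangeable between forests, because trees in the same forest share observations. CPM address this by fixing the test set and taking $Bk=o(\sqrt n)$, which makes all subsamples disjoint with probability tending to one. They expect this restriction to be much stronger than necessary.

We ask whether additional test points, which cost almost nothing computationally, have a statistical cost: **how many trees can safely be permuted when there are $N_t$ test points?** Each test point is another opportunity for two trees to reveal that they share an observation. The table gives our conditions for the test to be asymptotically valid for every base learner.

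| Loss | Sufficient | Necessary |
|---|---|---|
| Misclassification rate | $Bk=o\big(n/\min(N_t,\sqrt n)\big)$ | the same |
| Squared error, $N_t$ bounded | $Bk=o(n)$ | the same |
| Squared error, $N_t\ge cn$ | $Bk=o(\sqrt n)$ | the same |
| Squared error, general $N_t$ | $Bk=o\big(n/\min(N_t,\sqrt n)\big)$ | $Bk=o\big(n/\min(\sqrt{N_t},\sqrt n)\big)$ |

For a fixed test set, CPM's restriction can therefore be relaxed by a factor of $\sqrt n$, and their regularity conditions on the trees can be dropped. For a proportional holdout, as used in their applications, the restriction cannot be relaxed without assumptions on the learner. We do not close the gap in the last row.

### 1.1 Permutation Tests without Exchangeability

The usual route to asymptotic validity is to show that the permutation and sampling distributions have the same limit (Hoeffding, 1952; Chung and Romano, 2013). For arbitrary learners no limit need exist. We keep Hoeffding's idea of studying a few random permutations at once, and combine it with the rank argument behind exact Monte Carlo tests (Hemerik and Goeman, 2018).

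A few permutations cut the trees into a few groups that always move together, and we treat each group as a single base learner. Grouping has previously been used to make tests cheaper, by Coleman et al. (2020) for trees and by Domingo-Enrich, Dwivedi and Mackey (2025) for observations. Here it is only a device in the proof.

### 1.2 Related Work on Subsampled Ensembles

Mentch and Hooker (2016) and Wager and Athey (2018) established central limit theorems for forest predictions. Peng, Coleman and Mentch (2022) note that, under moment conditions, $B=o(n/k)$ suffices for asymptotic normality of a prediction. The scale $Bk\asymp n$ is thus to be expected for a fixed test set, a smooth loss and well-behaved trees.

Strobl and Zeileis (2008) observed that an earlier importance test depends undesirably on the number of trees, and CPM's simulations show the type I error increasing with $B$ and $k$. We know of no earlier analysis of CPM's test with a growing test set, a discontinuous loss or an arbitrary learner. Discontinuous losses do arise in practice: the `treeple` implementation of the test defaults to sensitivity at 98% specificity. Our aim of covering all learners follows the work of Soloff, Barber and Willett (2024) on the stability of bagging.

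Section 2 describes the test and the null hypothesis. Section 3 proves validity below the threshold and constructs failures above it. Section 4 discusses the scope of the results, and Appendix A contains the remaining proofs.

## 2 Overview of the Setting

Let $\mathcal D=(Z_1,\dots,Z_n)$ be iid rows $Z_i=(X_i,Y_i)$, and let $X_{\mathcal S}$ denote the features of interest. The null hypothesis and the randomized data $\mathcal D^\pi$ take one of two forms.

**Condition 1.** One of the following holds.

- **(P)** $X_{\mathcal S}$ is independent of $(X_{-\mathcal S},Y)$, and row $i$ of $\mathcal D^\pi$ is $(X_{\pi(i),\mathcal S},X_{i,-\mathcal S},Y_i)$ for a uniform random permutation $\pi$.
- **(K)** Each row $Z_i^\pi$ is generated by a common rule from $Z_i$ and its own independent noise, and $(Z_i,Z_i^\pi)\overset d=(Z_i^\pi,Z_i)$.

Case (P) is the construction in CPM's Algorithm 1. Case (K) covers conditional resampling and knockoffs (Candès et al., 2018) when $Y$ is independent of $X_{\mathcal S}$ given $X_{-\mathcal S}$. In both cases

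$$(\mathcal D,\mathcal D^\pi)\overset d=(\mathcal D^\pi,\mathcal D).\tag{2.1}$$

For (P), this holds because $\mathcal D^\pi$ is an iid sample independent of $\pi$, from which $\pi^{-1}$ recovers $\mathcal D$.

The test set is fixed. A *tree* is any measurable, possibly randomized, map from $k$ rows to a vector of predictions in $\mathbb R^{N_t}$. We grow $T_1,\dots,T_B$ on $\mathcal D$ and $T_{B+1},\dots,T_{2B}$ on $\mathcal D^\pi$. All use the same map, with independent randomization and independent uniform subsamples of $k$ distinct rows. We write

$$\lambda=Bk/n$$

for the expected number of trees in a forest that use a given row.

A loss $L:\mathbb R^{N_t}\to\mathbb R$ has *complexity $r$* if there are at most $(2N_t)^r$ polynomials of degree at most $r$ such that $L$ equals a polynomial of degree at most $r$ on each set where their signs are fixed. Squared error, absolute error, quantile loss, Huber loss and the misclassification rate all have complexity 2. So does every function of the ordering of the predictions, including the area under the ROC curve and sensitivity at a given specificity. For misclassification, a forest predicts class 1 when its averaged prediction is at least $1/2$.

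### 2.1 Testing Procedure

A *split* is a subset $A\subset\{1,\dots,2B\}$ of size $B$. Put

$$\bar T_A=\frac1B\sum_{i\in A}T_i,\qquad \Delta(A)=L(\bar T_A)-L(\bar T_{A^c}).$$

The observed split is $A_0=\{B+1,\dots,2B\}$. Let $P_A$ denote probability over a uniform split, and let $\tau$ be an independent uniform variable on $[0,1]$. The p-value is

$$p=P_A\big(\Delta(A)>\Delta(A_0)\big)+\tau\,P_A\big(\Delta(A)=\Delta(A_0)\big).$$

It is exactly uniform when the trees are iid.

CPM sample $N_0$ splits and count ties conservatively. Their p-value is $\tilde p=(1+\mathrm{Bin}(N_0,p^+))/(N_0+1)$, where $p^+\ge p$ corresponds to $\tau=1$. Hence $P(\tilde p\le\alpha)\le E\psi(p)$ for a nonincreasing $\psi:[0,1]\to[0,1]$ with $\int_0^1\psi\le\alpha$. It follows that, for every $N_0$,

$$P(\tilde p\le\alpha)\le\alpha+\sup_{0\le t\le1}|P(p\le t)-t|.\tag{2.2}$$

*Remark.* CPM state their theorems under the weaker hypothesis of equal expected squared errors. That hypothesis alone does not give validity. Let $X_1=X_2$ be continuous, let $Y=0$, and form $\mathcal D^\pi$ by replacing $X_1$ with an independent copy. Let a tree predict $\xi+1$ if its rows satisfy $X_1=X_2$ and $\xi-1$ otherwise, with $\xi$ uniform on $(-1/2,1/2)$.

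The expected errors agree, and $\Delta(A)=(\bar T_A-\bar T_{A^c})(\bar T_A+\bar T_{A^c})$. The first factor is uniquely minimized at $A_0$. The second does not depend on $A$ and is negative with probability $1/2$. Thus $p\le\binom{2B}{B}^{-1}$ with probability $1/2$. This is why we work under Condition 1.

## 3 Theoretical Results

Section 3.1 shows that a sub-forest can be replaced by one grown on fresh data at small cost. Section 3.2 shows that few replacements are needed, and Section 3.3 deduces validity. Section 3.4 gives the converse. Throughout, $C$ denotes an absolute constant and $C_r$ a constant depending only on $r$. Both may change from line to line.

We use the following consequence of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995).

**Sign pattern bound.** *Any $t\ge1$ real polynomials of degree at most $r\ge1$ in $d$ variables realize at most $(8ert)^d$ sign vectors in $\{-1,0,1\}^t$.*

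### 3.1 Decoupling Sub-forests

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be iid, let $3K\le n$, and put $M=\lfloor n/K\rfloor$. Let $U$ be a function of $Z_1,\dots,Z_{3K}$ and independent noise. Let $V=g(Z_{S_1},\dots,Z_{S_K},\zeta)$, where $S$ is a uniform ordered tuple of distinct indices, and $S,\zeta$ are independent of each other and of everything else. Let $\tilde V$ be a copy of $V$ independent of $U$.*

*Suppose a semialgebraic family of sets $\{\Gamma_u\}$ cuts at most $M^\nu$ subsets out of any $M^2$ points, where $\nu\ge1$. Then*

$$\big|P(V\in\Gamma_U)-P(\tilde V\in\Gamma_U)\big|\le14\sqrt{\nu/M}.$$

The variables $U$ and $V$ may share many rows and be far from independent in total variation. A standard uniform convergence bound would control their dependence on the sets $\Gamma_u$, but would lose a factor $\log N_t$ in our application. Lemma 1 avoids this loss by using the fact that *both* variables see only a small part of the data.

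### 3.2 Random Splits with Few Cells

Splits $A_1,\dots,A_m$ partition the tree indices into *cells*: two indices lie in the same cell if they belong to the same splits. Independent splits can produce $2^m$ cells. A continuous version of Joffe's (1974) polynomial construction of limited independence produces far fewer.

**Lemma 2.** *For all $B\ge1$ and $m\ge3$, there are random splits $A_1,\dots,A_m$, any three of which are independent and uniform, that generate at most $Cm^9$ cells.*

### 3.3 Validity for Every Base Learner

**Theorem 1.** *Assume Condition 1 and let $L$ have complexity $r$. For every data distribution, base learner and test set, and all $n,k,B,N_t$,*

$$\sup_{0\le\alpha\le1}|P(p\le\alpha)-\alpha|\le\min\big\{C_r(N_t\lambda)^{1/60},\ 3n\lambda^2\big\}.$$

*In particular, the test is uniformly asymptotically valid if $\lambda\min(N_t,\sqrt n)\to0$.*

By (2.2), the same quantity bounds the excess type I error of CPM's Monte Carlo test. We have not optimized the exponent.

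*Proof.* The second bound is CPM's disjointness argument. The $2B$ index sets fail to be pairwise disjoint with probability at most $\binom{2B}2k^2/n\le2n\lambda^2$. In case (P), also exclude the event that $\pi$ maps an index used by the second forest to one used by the first. This has probability at most $n\lambda^2$. Conditionally on any remaining configuration of indices, the trees are iid and $p$ is uniform.

For the first bound, put $K=Bk$, $M=\lfloor n/K\rfloor$ and $x=N_t/M$. By enlarging $C_r$, we may assume that $N_t\lambda$ is small enough that $x\le2N_t\lambda$ and $m=\lfloor x^{-1/20}\rfloor\ge3$. Then $m\le M$ and $N_t\le M$.

*Step 1: replace $p$ by a rank.* Independently draw the splits of Lemma 2, a uniform index $J\in\{1,\dots,m\}$, and uniform variables $\tau_1,\dots,\tau_m$. Grow the trees indexed by $A_J$ on $\mathcal D^\pi$ and the others on $\mathcal D$. Compute $p$ with $(A_J,\tau_J)$ in place of $(A_0,\tau)$. This relabeling does not change the law of $p$. Write $\Delta_a=\Delta(A_a)$ and

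$$\hat p=\frac1m\Big[1+\sum_{a\ne J}\mathbf 1\{\Delta_a>\Delta_J,\ \text{or}\ \Delta_a=\Delta_J\text{ and }\tau_a<\tau_J\}\Big].$$

Given $J$, $A_J$, $\tau_J$ and the trees, the indicators are pairwise independent with mean $p$. Therefore $E(\hat p-p)^2\le1/m$, and

$$P\big(|\hat p-p|>m^{-1/3}\big)\le m^{-1/3}.\tag{3.1}$$

*Step 2: an experiment in which the rank is uniform.* The vector $(\Delta_a)$ depends on the trees only through their sums over cells. Suppose that each cell were grown on its own independent copy of $\mathcal D$. The cell sums would be independent, with laws depending only on the cell sizes. Then $J$ would be independent of $(\Delta_a,\tau_a)_{a\le m}$, and $\hat p$ would be uniform on $\{1/m,\dots,1\}$.

*Step 3: replace one cell.* Condition on the splits, on $J$ and on the $\tau_a$, and fix $t\in[0,1]$. We pass to the experiment of Step 2 one cell at a time, and bound each change in $P(\hat p\le t)$.

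The current cell lies within one forest. By (2.1), we may suppose that it is grown on $\mathcal D$. Let $V$ be the sum of its trees divided by $B$. List the rows it uses in order of first appearance, and pad the list at random to length $K$. The resulting tuple is uniform and independent of the pattern of repetitions, so $V$ has the form required by Lemma 1.

For each $a$ we have

$$\Delta_a=\pm L(u_a+V)+c_a,$$

where the sign is fixed and $U=(u_a,c_a)_{a\le m}\in\mathbb R^{m(N_t+1)}$ is determined by the other cells. Condition on the index sets of those cells, and on $\pi$ in case (P). Each row of $\mathcal D^\pi$ involves at most two rows of $\mathcal D$. Hence $U$ is a function of at most $3K$ fixed rows of $\mathcal D$ and independent noise. The event $\{\hat p\le t\}$ has the form $\{V\in\Gamma_U\}$ for a semialgebraic family.

Fix points $v_1,\dots,v_{M^2}$. The polynomials defining the pieces of $L$, evaluated at all $u_a+v_i$, give at most $m(2N_t)^rM^2$ polynomials in $U$. Once their signs are fixed, the differences $\Delta_a-\Delta_J$ at the points $v_i$ are at most $mM^2$ further polynomials. The signs of these determine which points belong to $\Gamma_U$. Two applications of the sign pattern bound show that the number of subsets cut out is at most

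$$\big(8er\,m(2N_t)^rM^2\big)^{2m(N_t+1)}\le M^{C_rmN_t}.$$

By Lemma 1, replacing the cell changes $P(\hat p\le t)$ by at most $C_r\sqrt{mx}$.

*Step 4: sum the errors.* There are at most $Cm^9$ cells. Combining the preceding steps with (3.1),

$$\sup_\alpha|P(p\le\alpha)-\alpha|\le2m^{-1/3}+m^{-1}+C_rm^{19/2}x^{1/2}\le C_rx^{1/60}.\qquad\blacksquare$$

### 3.4 Failure Beyond the Threshold

Two trees that share a row of the same data set always start in the same forest, but a random split separates them about half of the time. We construct learners whose loss counts such pairs.

Fix an integer $G\ge1$ and numbers $0<Q\le n$ and $0<\lambda_0\le\min(\lambda,1)$. Consider the following model.

1. Each of the $2n$ rows of the two data sets is independently *special* with probability $Q/n$. A special row receives a uniform *group* in $\{1,\dots,G\}$ and an independent uniform *value* in $[0,1]$.
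2. Each tree keeps each row of its subsample independently with probability $\lambda_0/\lambda$. A *hit* is a tree together with a special row that it keeps. Every hit receives an independent fair sign.
3. A *twin* is a pair of hits from the same row of the same data set. For misclassification, we also require the two signs to be opposite.

Set $\rho=1$ for squared error and $\rho=1/2$ for misclassification, and put $\mu=\rho Q\lambda_0^2$. Let $R(A)$ be the number of twins with both trees in $A$. Write $R_1=R(A_0)$, $R_0=R(A_0^c)$ and $R=R_0+R_1$.

**Lemma 3.** *The counts $R_0$ and $R_1$ are iid, and*

$$P(R=0)\ge1-\mu,\qquad P(R=1)\ge\mu\,(1-1/B-\mu-C\lambda_0).$$

*If $n,B\to\infty$ and $\lambda_0\to0$ with $\mu$ fixed, each count converges in law to $\mathrm{Poisson}(\mu/2)$. In that limit, the probability that two twins share a tree tends to zero.*

**Lemma 4.** *For squared error, let $G\le\min(N_t,n)$ and $w=\sqrt G$. For misclassification, let $G\le\min(N_t/2,\sqrt n)$ and $w=G$. Let $0<\delta\le1$ and $Q=\delta^2w^2$. There are a distribution satisfying (P), a test set and a learner that can be coupled to the model above so that*

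$$L(\bar T_A)=c_0+c_1R(A)\quad\text{for every split }A,$$

*with constants $c_0$ and $c_1>0$, outside an event of probability at most*

$$\mu\big(2\delta^2+\lambda_0+3\delta\sqrt\mu\big)+6\sqrt{\mu/n}.$$

Let $\mathsf S_{\rm mis}$ and $\mathsf S_{\rm sq}$ denote the supremum of $P(p\le\alpha)$ for the two losses. The supremum is over all learners, all test sets of size $N_t$ and all distributions satisfying (P).

**Theorem 2.** *Fix $0<\alpha<1/2$. Let $n\to\infty$ and $B\to\infty$, with arbitrary sequences $1\le k\le n$ and $N_t\ge2$.*

*(a) $\mathsf S_{\rm mis}\to\alpha$ if and only if $\lambda\min(N_t,\sqrt n)\to0$. If this quantity and $N_t$ both tend to infinity, then $\mathsf S_{\rm mis}\to1/2$.*

*(b) $\mathsf S_{\rm sq}\to\alpha$ only if $\lambda\sqrt{\min(N_t,n)}\to0$. If this quantity and $N_t$ both tend to infinity, then*

$$\liminf\mathsf S_{\rm sq}\ge1-\Phi\big(\Phi^{-1}(1-\alpha)/\sqrt2\big),$$

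*where $\Phi$ is the standard normal distribution function.*

At $\alpha=0.05$ the last bound is about $0.122$. The lower bounds for diverging thresholds do not rely on the treatment of ties, so they also hold for $\tilde p$ when $N_0\to\infty$.

Theorems 1 and 2(b) together settle the two regimes that appear in CPM's theory and applications.

**Corollary 1.** *In the setting of Theorem 2, if $N_t$ is bounded, then $\mathsf S_{\rm sq}\to\alpha$ if and only if $Bk=o(n)$. If $N_t\ge cn$ for some $c>0$, then $\mathsf S_{\rm sq}\to\alpha$ if and only if $Bk=o(\sqrt n)$.*

*Remark.* The same failure occurs for a familiar learner. Let $X$ be uniform on $[0,1]^2$, let $Y$ be an independent fair sign, and permute $X_1$. Let each tree average the responses over a fixed grid of $H$ equal squares, predicting zero in empty squares. Take the grid fine enough to separate distinct training points with probability tending to one.

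Unless a fixed point of $\pi$ is sampled, which has probability at most $2\lambda$, the population squared error of $\bar T_A$ is then

$$1+\frac{Bk+2R(A)}{HB^2},$$

with $Q=n$ and $\lambda_0=\lambda$. A sufficiently large iid test set preserves the strict inequalities among these errors with high probability. The proof of Theorem 2(b) therefore applies when $B\to\infty$ and $n\lambda^2\to\mu$, and gives a type I error near $0.122$ for large $\mu$.

*Remark.* Some restriction on the loss is needed in Theorem 1. A tree can store its hit counts for $n$ groups as the digits of one number in base $Bk+1$, and an unrestricted loss can decode their sums. The squared error construction then breaks the test with a single test point whenever $Bk\ne o(\sqrt n)$.

## 4 Discussion

For a guarantee that covers all learners and all losses of bounded complexity, test points and trees draw on the same budget. Doubling the test set halves the admissible number of trees until $N_t$ reaches $\sqrt n$. Beyond that point, CPM's disjointness condition is the best possible.

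These are worst-case statements, and we do not claim that forests of CART trees fail at these thresholds. CPM's main simulations have $\lambda$ of about 6 or more and show good calibration. Our results indicate that an explanation of this must use properties of the particular learner or distribution. When $2Bk\le n$, one can also remove the dependence on $N_t$ by design. It suffices to give the forests separate halves of the data, randomize the features within the second half, and draw disjoint subsamples.

Two questions remain open. The first is the exact threshold for squared error when $1\ll N_t\ll n$. The second is whether Theorem 1 extends to losses that are not piecewise polynomial, such as the logarithmic loss.

## A Proofs of Technical Results

### Proof of Lemma 1

The proof combines Hoeffding's (1963) disjoint blocks with a large ghost sample, as in Komlós, Pach and Woeginger (1992). Representing a set by its trace on a sample is familiar from one-way communication complexity (Kremer, Nisan and Ron, 1999; for correlated inputs, Bottesch, Gavinsky and Klauck, 2015).

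We may assume $M\ge55$ and $\nu\le M$, since otherwise the bound exceeds one. In particular, $\log M\ge4$.

*Reduction to finitely many sets.* Cut a uniform ordering of $\{1,\dots,n\}$ into $M$ disjoint $K$-tuples $S^1,\dots,S^M$, discarding any remainder. Applying $g$ with independent noise gives iid variables $V_1,\dots,V_M$, and each $(U,V_i)$ has the law of $(U,V)$. Add ghost copies $V_{M+1},\dots,V_{M^2}$, independent of each other and of everything else.

For each subset of the ghost sample cut out by the family, choose one set that cuts it out. The choice can be made semialgebraically, and hence measurably. Let $\hat\Gamma$ be the chosen set that agrees with $\Gamma_U$ on the ghosts.

Let $\Xi$ be the largest value of $\#\{i\le M:V_i\in\Gamma_u\triangle\Gamma_{u'}\}$ over pairs of sets that agree on the ghosts. Symmetric differences cut at most $M^{2\nu}$ index sets out of the full sample. By exchangeability, we may regard the first $M$ indices as a uniform subset of the $M^2$ indices. Such a subset contains a given set of at least $t$ indices with probability at most $M^{-t}$. Thus

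$$E\,\Xi\le\sum_{t\ge1}\min(1,M^{2\nu-t})\le2\nu+2\le4\nu.$$

Averaging over $i\le M$ gives

$$P(V\in\Gamma_U\triangle\hat\Gamma)\le4\nu/M.\tag{A.1}$$

The same bound holds for $\tilde V$, on taking $V_1,\dots,V_M$ independent of $U$.

Now condition on the ghosts. Then $\hat\Gamma=\Gamma_W$, where $W$ is a function of $U$ with at most $M^\nu$ values. Let $\mathcal O$ be the set of indices of $S$ that lie in $\{1,\dots,3K\}$, and let $O=(\mathcal O,Z_{\mathcal O})$. Given $O$, the variables $W$ and $V$ are independent.

*The overlap carries little information about $W$.* The tuples $\mathbf S=(S^1,\dots,S^M)$ are independent of $W$. Given $\mathbf S$, the blocks $Z_{S^i}$ are independent. The chain rule for mutual information therefore gives

$$\sum_{i\le M}I(W;Z_{S^i}\mid\mathbf S)\le H(W)\le\nu\log M.$$

By data processing, each summand is at least $I(W;O)$. Hence

$$I(W;O)\le\nu\log M/M.\tag{A.2}$$

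*The overlap explains little of the variance of $V$.* Let $\phi$ be bounded. Averaging $\phi\circ g$ over $\zeta$ and over the order of the rows gives a symmetric kernel of order $K$, with variance at most $\operatorname{Var}\phi(V)$. When $|\mathcal O|=j$, the variable $E[\phi(V)\mid O]$ is the conditional expectation of this kernel given $j$ arguments. By Hoeffding (1948, Theorem 5.1), its variance is at most $j/K$ times that of the kernel. Its mean does not depend on $j$, and $E|\mathcal O|=3K^2/n$. Therefore

$$\operatorname{Var}\big(E[\phi(V)\mid O]\big)\le\frac3M\operatorname{Var}\phi(V).\tag{A.3}$$

*Combining the two bounds.* Let $E_\otimes$ denote expectation under the product of the laws of $W$ and $O$, and let $f$ be the density of their joint law with respect to this product. Define

$$h(u,o)=P(V\in\Gamma_u\mid O=o)-P(V\in\Gamma_u).$$

Then $|h|\le1$ and $E_\otimes h=0$. Also $E_\otimes h^2\le1/M$, by (A.3). Conditional independence gives

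$$P(V\in\Gamma_W)-P(\tilde V\in\Gamma_W)=E_\otimes[(f-1)h].$$

Let $\varphi(y)=y\log y-y+1$, so that $E_\otimes\varphi(f)=I(W;O)$.

- For $y>\sqrt M$, we have $\varphi(y)\ge\frac14y\log M$. By (A.2), the region $f>\sqrt M$ contributes at most $4\nu/M$ in absolute value.
- For $y\le\sqrt M$, the bound $\varphi''(y)\ge M^{-1/2}$ gives $(y-1)^2\le2\sqrt M\,\varphi(y)$. By Cauchy–Schwarz, the region $f\le\sqrt M$ contributes at most

$$\Big(\frac{2\nu\log M}{\sqrt M}\cdot\frac1M\Big)^{1/2}\le2\sqrt{\nu/M}.$$

Average over the ghosts and add (A.1) for both $V$ and $\tilde V$. The total is at most $12\nu/M+2\sqrt{\nu/M}\le14\sqrt{\nu/M}$. $\blacksquare$

### Proof of Lemma 2

Give each index $i\le2B$ an independent uniform point $\xi_i\in[0,1)^3$. For $1\le a\le m$, set

$$u_{a,i}=\xi_{i0}+a\xi_{i1}+a^2\xi_{i2}\pmod1.$$

Let $A_a$ consist of the indices of the $B$ smallest values $u_{a,i}$.

For distinct $a,b,c$, the map $\xi_i\mapsto(u_{a,i},u_{b,i},u_{c,i})$ is given by a nonsingular integer matrix. It therefore preserves the uniform law on the torus. Hence $A_a,A_b,A_c$ are independent and uniform.

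Let $t_a$ be the $B$th smallest value of $u_{a,i}$. Whether $i\in A_a$ is determined by the position of $\xi_i$ relative to the planes

$$\xi_0+a\xi_1+a^2\xi_2\in\{j,\ j+t_a\},\qquad 0\le j<3m^2.$$

There are at most $6m^3$ planes in all. The sign pattern bound gives at most $(48em^3)^3$ cells. $\blacksquare$

### Proof of Lemma 3

The two forests are independent and identically distributed in the model. A tree keeps a given row of its data set with probability $q=\lambda_0/B$, and keeps $j$ given rows with probability at most $q^j$. Different trees choose independently. In particular,

$$ER=2\rho Q\binom B2q^2=\mu(1-1/B).$$

The expected number of ordered pairs of twins on different rows is at most $\mu^2$. Those pairs that share a tree contribute $O(\mu^2/B)$. Two distinct twins on the same row involve three or four trees, and so contribute $O(Q\lambda_0^3)=O(\mu\lambda_0)$. The two inequalities now follow from Markov's inequality and from $\mathbf 1\{R=1\}\ge R-R(R-1)$. The claim about shared trees follows as well.

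For the Poisson limit, count ordered $j$-tuples of distinct twins in one forest. Tuples with $j$ distinct rows and $2j$ distinct trees have expected number

$$(n)_j\,(B)_{2j}\,2^{-j}\,(\rho Qq^2/n)^j\to(\mu/2)^j,$$

where $(n)_j$ is the falling factorial. Tuples with distinct rows and a repeated tree contribute $O(1/B)$.

In the remaining tuples, a row involving $t\ge2$ trees contributes a factor $O(Q\lambda_0^t)$, and some row has $t\ge3$. These tuples contribute $O(\lambda_0)$. All factorial moments therefore converge to those of $\mathrm{Poisson}(\mu/2)$. $\blacksquare$

### Proof of Lemma 4

*The data.* Let $X_1$ be uniform on $\{1,\dots,n\}$, let $X_2$ be independent and uniform on $[0,1]$, let $Y=0$, and test the feature $X_1$. Take any test set with distinct locations and zero responses.

Split the binary digits of $X_2$ into $n$ independent uniform variables, and call the $X_1$th of them the *label* of the row. The learner reads from the label whether the row is special and, if so, its group and value.

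Given $\pi$ and the first feature column, the $2n$ labels are independent and uniform, with one exception: row $i$ has the same label in both data sets when $X_{i,1}=X_{\pi(i),1}$. The expected number of such $i$ is at most 2. Redrawing their labels in $\mathcal D^\pi$ produces the model of Section 3.4. This changes a hit with probability at most

$$2\cdot\lambda_0\cdot\frac{2Q}n\le4\sqrt{Q\lambda_0^2/n}\le6\sqrt{\mu/n}.$$

In both constructions below, trees predict zero at unused test points.

*Squared error.* Assign one test point to each group $g$. There the tree predicts its number of hits in group $g$ minus $1/(2B)$. If the trees of $A$ have $\Sigma_g(A)$ such hits in total, then

$$L(\bar T_A)=\frac1{N_tB^2}\sum_g\Big(\Sigma_g(A)-\frac12\Big)^2=\frac1{N_tB^2}\Big[\frac G4+2\sum_g\binom{\Sigma_g(A)}2\Big].$$

The last sum equals $R(A)$ for every $A$, unless two hits from different rows have the same group. The expected number of such pairs is at most $(2Q\lambda_0)^2/(2G)=2\delta^2\mu$.

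*Misclassification.* Give a hit with sign $\epsilon$ and value $v$ the score $1+\epsilon v$. Let $s_g$ be the total score of a tree in group $g$. Assign two test points to each group, at which the tree predicts

$$\frac12+c\Big(s_g-\frac2B\Big)\quad\text{and}\quad\frac12-c\Big(s_g-\frac2B\Big).\tag{A.4}$$

Here $c>0$ is small enough that all predictions lie in $[0,1]$.

Let $\Sigma_g(A)$ now denote the sum of $s_g$ over $A$. The forest $\bar T_A$ misclassifies both points if $\Sigma_g(A)=2$, and exactly one otherwise. The values are independent and continuous. Almost surely, therefore, $\Sigma_g(A)=2$ holds exactly when the signs cancel row by row and there are two hits. In other words, the hits of group $g$ in $A$ must form a single twin.

It follows that $L(\bar T_A)=(G+R(A))/N_t$ for every $A$, unless some group contains both a twin and a third hit. That hit comes either from the same row or from another one. The probability of this event is thus at most

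$$\mu(\lambda_0+2Q\lambda_0/G)=\mu\big(\lambda_0+2\delta\sqrt{2\mu}\big).\qquad\blacksquare$$

### Proof of Theorem 2

Sufficiency in (a) is Theorem 1.

*Necessity in (a) and (b).* Take the largest $G$ allowed by Lemma 4. If the relevant quantity does not tend to zero, then $\lambda w\ge c_*>0$ along a subsequence. Fix $0<\delta\le\min(c_*,1)$ and put $\lambda_0=\delta/w$. Then $\lambda_0\le\min(\lambda,\delta)$ and $\mu=\rho\delta^4$.

Consider the p-value computed from the loss $R(A)$. If $R=0$, it equals $\tau$. If $R=1$, the twin lies in $A_0$ with probability $1/2$. In that case $\Delta(A_0)$ is maximal, and the fraction of splits attaining the maximum is

$$\frac{B(B-1)}{2B(2B-1)}\le\frac14.$$

The test then rejects with probability at least $\min(1,4\alpha)$. Along the subsequence, Lemmas 3 and 4 give

$$\liminf P(p\le\alpha)\ge\alpha+\mu\big[\min(1/2,2\alpha)-\alpha-C\delta\big].$$

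For small $\delta$, this exceeds $\alpha$.

*Parameters above the threshold.* Suppose that $w\to\infty$ and $\lambda w\to\infty$. Fix $\mu>0$ and put

$$\delta=\min(w,\lambda w)^{-1/2},\qquad\lambda_0=\frac{\sqrt{\mu/\rho}}{\delta w}.\tag{A.5}$$

Then $\delta\to0$ and $\lambda_0/\min(\lambda,1)\to0$. The exceptional probability in Lemma 4 tends to zero, and the Poisson limit of Lemma 3 applies. Since $B\to\infty$, the memberships of any fixed number of trees in a uniform split converge to independent fair coins.

*The limit in (b).* Up to a positive factor, $\Delta(A_0)=R_1-R_0$. Given $R$ twins on disjoint pairs of trees, the permutation distribution converges to the law of $\frac12\sum_{i=1}^{2R}\epsilon_i$, where the $\epsilon_i$ are independent fair signs. This law has variance $R/2$.

Now let $\mu\to\infty$, after $n\to\infty$. By the central limit theorem,

$$p=1-\Phi\Big(\sqrt2\,\frac{R_1-R_0}{\sqrt R}\Big)+o_P(1),\qquad\frac{R_1-R_0}{\sqrt R}\overset d\to\mathcal N(0,1).$$

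The rejection probability tends to $1-\Phi(\Phi^{-1}(1-\alpha)/\sqrt2)$. This proves (b).

*The limit in (a).* We modify the learner so that the twins of one forest dominate the statistic. Fix an integer $h$. For each level $\ell=1,\dots,h$, let each tree independently carry a *marker* of level $\ell$ with probability $1/(B\sqrt h)$.

Use $10^\ell$ copies of the $2G$ test points for level $\ell$. On these copies, replace $s_g-2/B$ in (A.4) by

$$s_g+\sqrt2\,\mathbf 1\{\text{the tree has a marker of level }\ell\}-(2+\sqrt2)/B,$$

decreasing $c$ if necessary. There are enough test points if

$$G=\Big\lfloor\frac{\min(N_t,\sqrt n)}{2\sum_{\ell\le h}10^\ell}\Big\rfloor.$$

We still have $G\to\infty$ and $\lambda G\to\infty$, so (A.5) applies.

As before, the relevant sum over $A$ can vanish only if the signs cancel row by row. Since $\sqrt2$ is irrational, it then vanishes exactly when $A$ has two hits in the group and one marker of that level. Outside the exceptional event of Lemma 4, therefore,

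$$N_tL(\bar T_A)=\text{const}+\Omega(A)R(A),$$

where

$$\Omega(A)=\sum_{\ell\le h}10^\ell\,\mathbf 1\{A\text{ has exactly one marker of level }\ell\}.$$

The numbers of markers at the $h$ levels converge to independent $\mathrm{Poisson}(2/\sqrt h)$ variables. Consider the event that some marker is present, the highest level present has exactly one marker, and that marker lies in $A_0$. Its limiting probability tends to $1/2$ as $h\to\infty$. On this event, with highest level $\ell_*$,

$$N_t\Delta(A_0)\ge10^{\ell_*}\Big(R_1-\frac{R_0}9\Big),\qquad N_t\Delta(A)\le10^{\ell_*}\cdot\frac{10}9R(A)\quad\text{for all }A.$$

As $n\to\infty$, the permutation distribution of $R(A)$ converges to $\mathrm{Bin}(R,1/4)$. As $\mu\to\infty$, we then have, in probability,

$$\frac{R_1-R_0/9}{\mu}\to\frac49,\qquad\frac{10R(A)}{9\mu}\to\frac5{18}<\frac49.$$

So $p\to0$ in probability on this event. Letting $n$, then $\mu$, then $h$ tend to infinity gives $\liminf\mathsf S_{\rm mis}\ge1/2$.

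Finally, by (2.1), exchanging the two forests and replacing $\tau$ by $1-\tau$ preserves the law of the experiment. Since $\Delta(A^c)=-\Delta(A)$, this operation sends $p$ to $1-p$. Hence $P(p\le\alpha)=P(p\ge1-\alpha)\le1/2$ for every learner. $\blacksquare$

## References

Bottesch, R., Gavinsky, D. and Klauck, H. (2015). Correlation in hard distributions in communication complexity. arXiv:1508.05189.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

Coleman, T., Mentch, L., Fink, D., et al. (2020). Statistical inference on tree swallow migrations with random forests. *J. R. Stat. Soc. C* 69. arXiv:1710.09793.

Coleman, T., Peng, W. and Mentch, L. (2022). Scalable and efficient hypothesis testing with random forests. *J. Mach. Learn. Res.* 23(170). arXiv:1904.07830.

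Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. *TEST* 27.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2.

Komlós, J., Pach, J. and Woeginger, G. (1992). Almost tight bounds for $\varepsilon$-nets. *Discrete Comput. Geom.* 7.

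Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Comput. Complexity* 8.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* 17.

Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16. arXiv:1905.10651.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Strobl, C. and Zeileis, A. (2008). Danger: high power! Exploring the statistical properties of a test for random forest variable importance. Technical Report 17, Department of Statistics, University of Munich.

`treeple` documentation, version 0.7, function `build_coleman_forest`. docs.neurodata.io/treeple.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

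Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
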